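# Black-Box Solving of Disjunctive Hybrid MKNF Knowledge Bases: When Guess-and-Verify Can Be Beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box solver for hybrid MKNF knowledge bases reads the rules and consults the ontology through a reasoner. With $n$ **K**-atoms, guess-and-verify needs at most $2^n$ different calls to the reasoner. We ask when a solver can do exponentially better in the worst case on rules of bounded length. If no rule has both a disjunctive head and a negated body atom, then $O((2-\varepsilon)^n)$ calls suffice for every ontology, where $\varepsilon>0$ depends only on the rule length. If all rules are normal, or all are negation-free, such a bound also holds for randomized running time, with a call counted as one step. Our main result is that the saving disappears once disjunction and negation may meet in a rule. There are rule sets, with rule length bounded by an absolute constant, on which every black-box solver makes $\Omega(2^n/n^{3/2})$ calls for some Horn ontology, possibly of exponential size. This bound needs no complexity assumption, holds for randomized solvers, and loses only a factor $O(n)$ if the solver may also request exact greatest unfounded sets. Finally, we give a solver whose worst-case number of calls is optimal within a factor $O(n)$ on every negation-free rule set.

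## 1 Introduction

Motik and Rosati [14] used Lifschitz's logic of minimal knowledge and negation as failure [12] to join answer set programs with ontologies. Their procedure for the resulting hybrid MKNF knowledge bases guesses a partition of the $n$ **K**-atoms and verifies it by entailment tests. It examines $2^n$ partitions, and $3^n$ pairs of partitions when rules are disjunctive.

Later work has sought to replace this procedure. Ji et al. [8] developed propagators for normal rules. Killen and You [9] defined unfounded sets for disjunctive rules, proved that recognizing unfounded atoms is coNP-hard, and built a DPLL solver on a polynomial approximation. They also suggested that the monotonicity of ontologies is an advantage which general solvers for external sources leave unused. Kinahan et al. [10] added conflict-driven learning. All these solvers consult the ontology through entailment tests.

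In this work we ask whether any such solver can be exponentially better than guess-and-verify in the worst case. We consider rules of length at most a constant $t$, as obtained by grounding a fixed program. The answer depends on how disjunction and negation interact.

First, if no rule uses both features, then all models can be listed with $O((2-\varepsilon_t)^n)$ ontology calls, whatever the ontology. If the whole rule set avoids one of the two features, the running time also falls exponentially below $2^n$. This covers negation-free disjunctive rules, for which brave reasoning is $\Sigma^p_2$-hard [4].

Second, and this is the main result, guess-and-verify is optimal in its number of calls, up to a polynomial factor, when rules may use both features and $t$ is at least an absolute constant. No branching heuristic, learning scheme or model checker changes this, and neither does access to the exact greatest unfounded set. The bound is unconditional, but it concerns black-box solvers, and the ontologies in its proof can be exponentially large. For small inputs we add a conditional bound: under the ∀∃ Strong Exponential Time Hypothesis (∀∃-SETH), the best base of the running time tends to $3$ as $t$ grows, even with an empty ontology.

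The table collects these results up to polynomial factors. Solvers may be randomized, and a call counts as one step.

| Rules of length at most $t$ | Ontology calls | Time |
|---|---|---|
| normal | at most $2^{(1-1/(30t))n}$ | at most $2^{(1-1/(30t))n}$ |
| negation-free | at most $2^{(1-1/(30t))n}$ | at most $2^{(1-\Omega(1/(t\log t)))n}$ |
| each rule normal or negation-free | at most $(2-\varepsilon_t)^n$ | at most $(3-\varepsilon_t)^n$; base tends to 3 under ∀∃-SETH |
| arbitrary, $t\ge 2069$ | $2^n$ necessary and sufficient | as in the previous row |

Finally, for each negation-free rule set we determine the optimal number of calls within a factor $O(n)$. It is the largest number of models that the rules have over any ontology.

Section 2 fixes notation. Section 3 proves the upper bounds and Section 4 the main lower bounds. Section 5 presents the solver for negation-free rules. Section 6 discusses related work and Section 7 concludes.

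## 2 Preliminaries

A *hybrid MKNF knowledge base* $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$, with first-order translation $\pi(\mathcal O)$, and a finite set $\mathcal P$ of ground rules
$$\mathbf K a_1,\dots,\mathbf K a_k\leftarrow \mathbf K b_1,\dots,\mathbf K b_l,\ \mathbf{not}\,c_1,\dots,\mathbf{not}\,c_m\qquad(k\ge1).$$
Equality does not occur in rules. We omit the symbol $\mathbf K$ and write $head(r)$, $body^+(r)$ and $body^-(r)$ for the three sets of atoms in a rule $r$. A set written in a rule stands for the list of its members. Let $V=\mathsf{KA}(\mathcal K)$ be the set of atoms in $\mathcal P$, and let $n=|V|$.

The *length* of the rule above is $k+l+m$. A *$t$-program*, where $t\ge2$, is a set of rules of length at most $t$. A rule is *normal* if $k=1$ and *negation-free* if $m=0$. A program is normal, or negation-free, if all its rules are. It is *separated* if each rule has at least one of the two properties.

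For $S\subseteq V$ we write $S\models\mathcal P$ if $S$ meets the head of every rule $r$ with $body^+(r)\subseteq S$ and $body^-(r)\cap S=\emptyset$. In this reading a $t$-program is a $t$-CNF formula. The *reduct* $\mathcal P^T$ contains $head(r)\leftarrow body^+(r)$ for each $r\in\mathcal P$ with $body^-(r)\cap T=\emptyset$. We have $T\models \mathcal P$ iff $T\models\mathcal P^T$, and
$$H\subseteq T\ \text{ and }\ H\models\mathcal P\quad\text{imply}\quad H\models\mathcal P^T.\tag{1}$$

Let $\mathsf{OB}_{\mathcal O,S}=\{\pi(\mathcal O)\}\cup S$. We put $cl(S)=\bot$ if $\mathsf{OB}_{\mathcal O,S}$ is inconsistent, and $cl(S)=\{a\in V\mid \mathsf{OB}_{\mathcal O,S}\models a\}$ otherwise. A set $S$ is *closed* if $cl(S)=S$. Thus $cl(S)$ is the least closed superset of $S$, or $\bot$ if there is none.

The intersection of two closed sets is closed. Conversely, a family of subsets of $V$ that contains the intersection of any two of its members is the set of solutions of a propositional Horn formula. With that formula as the ontology, the closed sets are exactly the members of the family. We will specify ontologies in this way.

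An *MKNF model* of $\mathcal K$ is a nonempty set $M$ of first-order interpretations that satisfies $\mathbf K\pi(\mathcal O)$ and the rules, and such that no $M'\supsetneq M$ does so when $\mathbf K$ is evaluated in $M'$ and $\mathbf{not}$ in $M$. We use the following form of Motik and Rosati's characterization [14].

**Lemma 2.1.** *A set $T\subseteq V$ is the set of known atoms of an MKNF model iff $T$ is closed, $T\models\mathcal P$, and no closed $H\subsetneq T$ satisfies $\mathcal P^T$. The MKNF model is determined by $T$.*

*Proof.* For closed $S$, let $M_S$ be the set of all models of $\mathsf{OB}_{\mathcal O,S}$. Its set of known atoms is $S$. Any nonempty $M$ satisfying $\mathbf K\pi(\mathcal O)$ has a closed set $S(M)$ of known atoms, and $M\subseteq M_{S(M)}$. The rules hold with $\mathbf K$ evaluated in $M'$ and $\mathbf{not}$ in $M$ iff $S(M')\models\mathcal P^{S(M)}$. By maximality, every MKNF model therefore has the form $M_T$. Every $M'\supsetneq M_T$ satisfying $\mathbf K\pi(\mathcal O)$ has $S(M')\subsetneq T$, and every closed $H\subsetneq T$ has $M_H\supsetneq M_T$. The claim follows. ∎

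We call such a set $T$ a *model* of $\mathcal K$.

**Definition 2.1.** A *black-box solver*, or simply a *solver*, receives $\mathcal P$ and may obtain $cl(S)$ for sets $S$ of its choice. Each such request is a *call*. The solver may be randomized, and for every ontology it must answer correctly with probability at least $2/3$.

A call can be answered by $n+1$ entailment tests, and it answers any test $\mathsf{OB}_{\mathcal O,S}\models a$. Guess-and-verify makes at most $2^n$ calls if it stores the answers.

In time bounds a call counts as one step, so they are ordinary time bounds when entailment is polynomial. The notation $O^*$ hides polynomial factors, and logarithms are binary. Expected costs become worst-case costs by stopping overlong runs. Our upper bounds are for listing all models, and our lower bounds are for deciding whether a model exists.

## 3 Beating Guess-and-Verify

An *interval* $[L,U]$ is the family of sets $S$ with $L\subseteq S\subseteq U$. We rely on a result of Impagliazzo, Matthews and Paturi.

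**Lemma 3.1** ([7, Lemma 3.5 of the arXiv version]). *The solutions of a $t$-CNF formula in $n$ variables can be partitioned into $O(2^{(1-1/(30t))n})$ intervals by a zero-error randomized algorithm in expected time $O^*(2^{(1-1/(30t))n})$.*

An ontology can distinguish the members of an interval in complicated ways. Nevertheless, monotonicity and minimal knowledge together leave at most one possible model in each interval.

**Definition 3.1.** Fix a partition of $\{S\mid S\models\mathcal P\}$ into intervals. A *candidate* is a set that satisfies $\mathcal P$ and equals $cl(L)$ for one of these intervals $[L,U]$.

**Example 1.** Let $\mathcal P=\{a,b\leftarrow\}$ and $\mathcal O=\{a\supset b\}$. The intervals $[\{a\},\{a,b\}]$ and $[\{b\},\{b\}]$ give the candidates $\{a,b\}$ and $\{b\}$. Only the second is a model.

**Lemma 3.2.** *Every closed set satisfying $\mathcal P$ includes a candidate, and every model is a candidate.*

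*Proof.* Let $T$ be closed and lie in the interval $[L,U]$. Then $L\subseteq cl(L)\subseteq T\subseteq U$, so $cl(L)\models\mathcal P$. By (1), $cl(L)\models\mathcal P^T$. If $T$ is a model, this forces $cl(L)=T$. ∎

Guessing is therefore exponentially cheaper than $2^n$ for every $t$-program. What remains is the cost of verification.

For normal rules we use the usual iteration. Let $\mathcal N$ be a normal program, let $T$ be a closed set satisfying $\mathcal N$, and let $L\subseteq T$. Start from $cl(L)$. As long as a rule of $\mathcal N^T$ is violated, add its head and apply $cl$. By induction, the current set is included in every closed superset of $L$ that satisfies $\mathcal N^T$, and $T$ is one of these. After at most $n+1$ calls we reach the least such set, which we denote by $least_{\mathcal N}(L,T)$.

**Proposition 3.1.** *The models of a knowledge base with a normal $t$-program can be listed in time $O^*(2^{(1-1/(30t))n})$.*

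*Proof.* Compute the candidates using Lemma 3.1. By Lemmas 2.1 and 3.2, the models are the candidates $T$ with $least_{\mathcal P}(\emptyset,T)=T$. ∎

For negation-free programs, verifying a single set is coNP-hard. We instead verify all candidates together. The next lemma uses the representation method [6, 15]: two nested sets that are far apart have many sets between them, so a sparse sample contains one.

**Lemma 3.3.** *Let $0<\varepsilon\le 1$. The minimal members of a given family $\mathcal A$ of $O^*(2^{(1-\varepsilon)n})$ subsets of $\{1,\dots,n\}$ can be found, with error probability at most $1/10$, in time $O^*(2^{(1-\delta)n})$, where $\delta=\Omega(\varepsilon/\log(2/\varepsilon))$.*

*Proof.* Choose $\delta\le1/2$ with binary entropy $\varepsilon/2$. Then $\delta$ has the stated order and $\delta\le\varepsilon/2$. Put $k=\lfloor\delta n\rfloor$. At most $2^{\varepsilon n/2}$ sets differ from a given set in at most $k$ elements. We discard non-minimal members in two phases.

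In the first phase, for each $T\in\mathcal A$, we look up all sets obtained by deleting between $1$ and $k$ elements of $T$. We discard $T$ if one of them is in $\mathcal A$.

In the second phase we do the following for each $j=k,\dots,n$, with $J=\{1,\dots,j\}$. Draw $3n2^{j-k}$ subsets of $J$ independently and uniformly. For each distinct set $M$ drawn, form the lists
$$Lo(M)=\{H\in\mathcal A\mid H\cap J\subseteq M,\ |M\setminus H|\le k\},$$
$$Up(M)=\{T\in\mathcal A\mid M\subseteq T\cap J,\ |(T\cap J)\setminus M|\le k\}.$$
All lists are built together, by enumerating for each $S\in\mathcal A$ the subsets of $J$ within distance $k$ of $S\cap J$. For each $M$, compute for every $X\subseteq\{j+1,\dots,n\}$ the least size of an $H\in Lo(M)$ with $H\setminus J\subseteq X$. Dynamic programming over $X$ does this in time $O^*(|Lo(M)|+2^{n-j})$. Discard each $T\in Up(M)$ for which the value at $T\setminus J$ is less than $|T|$.

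The total time is $O^*(|\mathcal A|2^{\varepsilon n/2}+2^{n-k})=O^*(2^{(1-\delta)n})$. A discarded set always has a proper subset in $\mathcal A$.

Conversely, let $H\subsetneq T$ be members of $\mathcal A$. If $|T\setminus H|\le k$, the first phase discards $T$. Otherwise choose $j$ so that $J$ contains exactly $k$ elements of $T\setminus H$. There are $2^k$ sets $M$ with $H\cap J\subseteq M\subseteq T\cap J$, and drawing any of them discards $T$. All are missed with probability at most $e^{-3n}$. A union bound over $T$ gives error at most $2^ne^{-3n}<1/10$. ∎

**Proposition 3.2.** *The models of a knowledge base with a negation-free $t$-program can be listed with $O(2^{(1-1/(30t))n})$ calls in time $O^*(2^{(1-\Omega(1/(t\log t)))n})$.*

*Proof.* Here $\mathcal P^T=\mathcal P$, so the models are the minimal closed sets satisfying $\mathcal P$. By Lemma 3.2 these are the minimal candidates. Apply Lemma 3.3 with $\varepsilon=1/(30t)$. ∎

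In a separated program the reduct varies with $T$, but its disjunctive part does not. This is enough to save calls.

**Proposition 3.3.** *The models of a knowledge base with a separated $t$-program can be listed with $O^*(2^{(1-\varepsilon)n})$ calls, where $\varepsilon=2^{-t}/(60t^2)$.*

*Proof.* Write $\mathcal P=\mathcal N\cup\mathcal D$ with $\mathcal N$ normal and $\mathcal D$ negation-free. View $\mathcal D$ as a set of clauses and drop its tautologies. Put $d=\lfloor n/(60t^2)\rfloor$.

We build a tree of partial assignments, starting from the empty one. A node that falsifies a clause of $\mathcal D$ is a *rejecting* leaf. A node that satisfies all clauses is an *accepting* leaf. Any other node at depth $d$ is an *open* leaf. At every remaining node, we choose a clause that is not yet satisfied and branch on all its unassigned atoms at once.

The tree has at most $2^{td}\le2^{n/(60t)}$ leaves. At each step a uniformly random subset of $V$ falsifies the chosen clause with conditional probability at least $2^{-t}$. Hence at most $(1-2^{-t})^d2^n=O(2^{(1-\varepsilon)n})$ sets reach open leaves. The solver calls $cl$ on all of them and computes the candidates.

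A candidate $T$ fails to be a model iff some closed $H\subsetneq T$ satisfies $\mathcal N^T\cup\mathcal D$. Such an $H$ reaches an open or an accepting leaf. In the first case it can be found without further calls. In the second case the leaf is an interval $[L,U]$ of sets satisfying $\mathcal D$, and
$$L\subseteq least_{\mathcal N}(L,T)\subseteq H\subseteq U .$$
So $least_{\mathcal N}(L,T)$ is itself a closed proper subset of $T$ that satisfies $\mathcal N^T\cup\mathcal D$. It therefore suffices to compute and test this set for each candidate $T$ and each accepting leaf with $L\subseteq T$. That takes $O^*(2^{(1-1/(60t))n})$ calls. ∎

For arbitrary programs we can still improve on the $3^n$ running time.

**Proposition 3.4.** *The models of a knowledge base with any $t$-program can be listed in time $O^*((1+2^{1-1/(30t)})^n)$.*

*Proof.* For each closed $T\models\mathcal P$, apply Lemma 3.1 to $\mathcal P^T$ with the atoms outside $T$ set to false. As in Lemma 3.2, a closed $H\subsetneq T$ satisfies $\mathcal P^T$ iff one of the form $cl(L)$ does, for an interval $[L,U]$ of the resulting partition. The total time is $O^*(\sum_T2^{(1-1/(30t))|T|})$, which is the stated bound. ∎

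## 4 Combining Disjunction and Negation

We now show that Proposition 3.3 does not extend to all $t$-programs. By Lemma 3.2, only an exponentially small fraction of all sets can be candidates. A lower bound near $2^n$ must therefore come from verification. For most sets $H$ we will find a candidate $T\supseteq H$ such that $H$ is a smallest subset of $T$ satisfying $\mathcal P^T$.

To arrange this, we split the atoms into blocks and let $\mathcal P^T$ demand as many atoms from each block as $H$ has. The reduct must read these numbers from the atoms outside $T$. So we have to write a message using only atoms outside $H$, in a form that rules of constant length can read without knowing $H$.

**Definition 4.1.** A *condition* over a set $W$ is a family of subsets of $W$ of size one or two. A set $Z\subseteq W$ *fires* the condition if it includes one of its members. An *$m$-bit memory* consists of a set $W$ of *cells*, a condition $\varphi_x$ for each cell $x$, and conditions $\psi_1,\dots,\psi_m$. A set $Z\subseteq W$ *stores* $y\in\{0,1\}^m$ if

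1. for each cell $x$, $Z$ fires $\varphi_x$ iff $x\notin Z$, and
2. for each $i$, $Z$ fires $\psi_i$ iff $y_i=1$.

A set $H\subseteq W$ is *good* if every $y\in\{0,1\}^m$ is stored by some $Z$ disjoint from $H$.

The first requirement will let normal rules derive exactly the atoms outside $Z$. Note that the empty set fires no condition.

**Example 2.** A *register* is a set $G$ of cells divided into classes of a common size $k$, with $\varphi_x=\{\{u\}\mid u\in G\setminus\{x\}\}$. Every singleton $Z\subseteq G$ meets requirement 1. A *binary* register has two classes, numbered 0 and 1. It is a 1-bit memory when $\psi_1$ consists of the singletons from class 1, and $H$ is good if it includes neither class.

Taking $m$ binary registers gives an $m$-bit memory. For constant $k$, only an exponentially small fraction of the sets $H$ are good. For $k$ of order $\log m$, the number of cells is no longer linear. The next lemma avoids both defects by repairing failures at increasing scales.

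**Lemma 4.1.** *For every $m\ge1$ there is an $m$-bit memory with at most $164m$ cells in which at least $7/8$ of all sets of cells are good.*

*Proof.* We construct memories $M_j$ with $m_j=2^{j(j+1)/2}$ bits. Let $\sigma_j$ be the number of cells of $M_j$, and let $p_j$ be the probability that a uniformly random set of its cells is not good. The memory $M_0$ is a binary register with classes of size 5, so $\sigma_0=10$ and $p_0\le2^{-4}$.

Put $\rho=2^{j+1}$ and $k_j=(j+3)^2$. The memory $M_{j+1}$ is the disjoint union of

- $\rho$ copies of $M_j$,
- an *index* register with one class for each copy, and
- $m_j$ binary *spare* registers.

All new classes have size $k_j$. There are $\rho+2m_j\le4m_j$ of them. The bits of $M_{j+1}$ are the pairs $(c,i)$, where $c$ is a copy and $1\le i\le m_j$.

Cells of the new registers have the conditions of Example 2. For a cell $x$ of copy $c$, we add to its condition $\varphi_x$ the singletons $\{u\}$ with $u$ in index class $c$. The condition $\psi_{c,i}$ consists of the condition $\psi_i$ of copy $c$, together with all pairs $\{u,v\}$ where $u$ is in index class $c$ and $v$ is in class 1 of spare $i$.

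Suppose that $H$ includes none of the new classes and is good in every copy except possibly $c$. We claim that $H$ is good in $M_{j+1}$. Given $y$, let $Z$ consist of the following cells, all chosen outside $H$:

- one cell of index class $c$;
- for each $i$, one cell of class $y_{c,i}$ of spare $i$;
- for each copy $c'\ne c$, a set that stores $(y_{c',i})_i$ in that copy.

Each new register contains exactly one cell of $Z$, so requirement 1 holds for its cells. For a copy $c'\neq c$, none of the added singletons or pairs lies in $Z$, so both requirements are inherited. Copy $c$ contains no cell of $Z$. All its conditions $\varphi_x$ are fired by the index cell, and $\psi_{c,i}$ is fired iff the cell chosen from spare $i$ is in class 1. Thus $Z$ stores $y$.

The copies are independent. Assuming $p_j\le2^{-2j-4}$, the claim gives
$$p_{j+1}\le\binom{\rho}{2}p_j^2+4m_j2^{-k_j}\le2^{-2j-7}+2^{-2j-7}=2^{-2(j+1)-4}.$$
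Hence $p_j\le 2^{-2j-4}$ for all $j$. Also $\sigma_{j+1}\le\rho\sigma_j+4m_jk_j$ and $m_{j+1}=\rho m_j$, so
$$\frac{\sigma_j}{m_j}\le10+2\sum_{i\ge0}\frac{(i+3)^2}{2^i}=82.$$

Given $m$, choose $j$ with $m_j\le m<m_{j+1}$. Take $\lceil m/m_j\rceil\le2^{j+1}$ disjoint copies of $M_j$ and ignore the surplus bits. The copies have at most $2m$ bits in total, and thus at most $164m$ cells. A random set fails to be good with probability at most $2^{j+1}p_j\le1/8$. ∎

We now define the program $\mathcal P_n$. Let $V=A\cup\{w\}$ with $|A|=n-1$. Divide $A$ into $g=\lceil(n-1)/2047\rceil$ nonempty blocks of size at most $2047=2^{11}-1$. Take a memory from Lemma 4.1 with eleven bits $(B,0),\dots,(B,10)$ for each block $B$. It has at most $1804g$ cells, so for large $n$ we may take its set of cells $W$ to be a subset of $A$. The rules are as follows.

- **(R1)** $w\leftarrow\mathbf{not}\,w$.
- **(R2)** $x\leftarrow w$ for $x\in A\setminus W$, and $x\leftarrow w,\mathbf{not}\,E$ for $x\in W$ and $E\in\varphi_x$.
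- **(R3)** $X\leftarrow\mathbf{not}\bigcup_{i\in I}E_i$ for every block $B$, every number $s=\sum_{i\in I}2^i$ with $1\le s\le|B|$, every $X\subseteq B$ of size $|B|-s+1$, and every choice of $E_i\in\psi_{B,i}$ for $i\in I$.

Each rule has length at most $2047+22=2069$.

Call $H\subseteq A$ *good* if $H\cap W$ is good. For each good $H$, fix a set $Z\subseteq W\setminus H$ that stores the binary digits of $|H\cap B|$ in the bits of each block $B$. Put $T_H=V\setminus Z$, so that $H\cup\{w\}\subseteq T_H$.

**Lemma 4.2.** *Let $H$ be good and $T=T_H$. A set $S\subseteq T$ satisfies $\mathcal P_n^T$ iff either $S=T$, or $w\notin S$ and $|S\cap B|\ge|H\cap B|$ for every block $B$.*

*Proof.* A rule contributes to the reduct iff its negative body lies in $Z$. So (R1) contributes nothing. By requirement 1, (R2) contributes exactly the rules $x\leftarrow w$ for $x\in T\setminus\{w\}$. These hold in $S$ iff $w\notin S$ or $S=T$.

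By requirement 2, (R3) contributes the facts $X\leftarrow$ for $B$ and $s$ exactly when every binary 1 of $s$ is also a 1 of $|H\cap B|$. All such $s$ are at most $|H\cap B|$, and $|H\cap B|$ is one of them unless it is zero. A set $S$ meets every subset of $B$ of size $|B|-s+1$ iff $|S\cap B|\ge s$. So these facts say precisely that $|S\cap B|\ge|H\cap B|$ for all $B$. They hold in $T$ because $H\subseteq T$. ∎

**Theorem 4.1.** *For all sufficiently large $n$, every black-box solver that decides model existence for the 2069-program $\mathcal P_n$ makes $\Omega(2^n/n^{3/2})$ calls on some propositional Horn ontology.*

*Proof.* We (1) select candidates with disjoint families of possible refutations, (2) define ontologies that hide which refutations are closed, and (3) count calls.

(1) At least $7/8$ of the subsets of $A$ are good. By Chebyshev's inequality, at least $3/4$ have size within $\sqrt{|A|}$ of $|A|/2$. So for some $h$, the family $\mathcal G$ of good sets of size $h$ has $\Omega(2^n/\sqrt n)$ members.

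Let $\mathcal T_0=\{T_H\mid H\in\mathcal G\}$. Say that $S\in\mathcal G$ *refutes* $T\in\mathcal T_0$ if $S\subseteq T$ and $S\models\mathcal P_n^T$. Each $S\in\mathcal G$ refutes $T_S$, so the number $d(S)$ of sets it refutes satisfies $1\le d(S)<2^n$. For some $j\in\{1,\dots,n\}$, at least $|\mathcal G|/n$ sets have $2^{j-1}\le d(S)<2^j$.

Keep each member of $\mathcal T_0$ independently with probability $p=2^{-j}$. Each of these sets $S$ then refutes exactly one kept set with probability
$$d(S)\,p\,(1-p)^{d(S)-1}\ge\tfrac12(1-p)^{1/p}\ge\tfrac18 .$$
Hence there are $\mathcal T\subseteq\mathcal T_0$ and $\mathcal H\subseteq\mathcal G$ such that $|\mathcal H|\ge|\mathcal G|/(8n)$ and each member of $\mathcal H$ refutes exactly one member of $\mathcal T$. Let $\mathcal H_T$ consist of the members of $\mathcal H$ that refute $T$. Delete from $\mathcal T$ every $T$ with $\mathcal H_T=\emptyset$. The families $\mathcal H_T$ now partition $\mathcal H$.

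(2) For $\mathcal S\subseteq\mathcal H$, define an ontology $\mathcal O_{\mathcal S}$ by declaring $S$ closed iff $S$ is included in a member of $\mathcal T$ and
$$w\in S\quad\text{or}\quad|S|<h\quad\text{or}\quad S\in\mathcal S .$$
We check that intersections are preserved. This is clear for two closed sets that both contain $w$. If a closed set $S$ omits $w$, then $|S|\le h$, so every subset of $S$ is closed.

Let $M$ be a model of $(\mathcal O_{\mathcal S},\mathcal P_n)$. It is included in some $T\in\mathcal T$, it contains $w$ by (R1), and it satisfies $\mathcal P_n^T$ by implication (1) of Section 2. Lemma 4.2 gives $M=T$.

Each $T\in\mathcal T$ is closed and satisfies $\mathcal P_n$. By Lemma 4.2, a proper subset of $T$ satisfying $\mathcal P_n^T$ omits $w$ and has at least $h$ atoms. Such a set is closed iff it belongs to $\mathcal S$. So $T$ is a model iff $\mathcal S\cap\mathcal H_T=\emptyset$. In particular, the knowledge base has no model iff $\mathcal S$ meets every $\mathcal H_T$.

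Now consider a call on a set $Q$. If $Q$ is included in no member of $\mathcal T$, the answer is $\bot$. Otherwise the answer is $Q$ if $Q$ is closed, and $Q\cup\{w\}$ if it is not. A call therefore reveals nothing about $\mathcal S$ except whether $Q\in\mathcal S$.

(3) Let $\mathcal S$ contain one member $S_T$ of each $\mathcal H_T$, chosen uniformly and independently. Fix $T$, and run the solver with the same random choices on $\mathcal O_{\mathcal S}$ and on $\mathcal O_{\mathcal S\setminus\{S_T\}}$. The correct answers differ, so the outputs differ with probability at least $1/3$. The runs agree until $S_T$ is called. Hence $S_T$ is called with probability at least $1/3$.

The second run is independent of $S_T$. So $S_T$ is among the first $\lfloor|\mathcal H_T|/6\rfloor$ distinct members of $\mathcal H_T$ that this run calls with probability at most $1/6$. It follows that, with probability at least $1/6$, the first run calls more than $|\mathcal H_T|/6$ members of $\mathcal H_T$. Summing over $T$, its expected number of calls is at least $|\mathcal H|/36=\Omega(2^n/n^{3/2})$. Some choice of $\mathcal S$ attains this expectation. ∎

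Greatest unfounded sets are coNP-hard to compute [9], so one might hope that access to them would defeat this bound. We recall their definition. Let $(T,F)$ be a pair of disjoint subsets of $V$. A *head-cut* $R$ selects one head atom from each of some rules, and $head(R)$ is the set of selected atoms. It *derives* $a$ if $cl(T\cup head(R))$ is not $\bot$, contains $a$, and is disjoint from $F$. (We include $T$ among the premises, as the proofs in [9] do.) A rule $r$ is *blocked* for a set $X$ if $body^+(r)$ meets $F\cup X$, or $body^-(r)\cup head(r)$ meets $T$. The set $X$ is *unfounded* if every head-cut deriving a member of $X$ uses a rule blocked for $X$.

**Corollary 4.2.** *Suppose that a solver may also request the greatest unfounded set for any $(T,F)$, at the price of one call. Deciding model existence for $\mathcal P_n$ still takes $\Omega(2^n/n^{5/2})$ calls on some Horn ontology.*

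*Proof.* We answer such a request over $\mathcal O_{\mathcal S}$ with $n+1$ ordinary calls. Suppose that $R$ derives $a$ and uses no rule blocked for $X$. If $a\in T$, the empty head-cut derives $a$. If $a\in head(R)$, a single selection from $R$ derives it. Otherwise $a=w\notin T$, since closure adds no other atom. Then (R1) is not blocked, and selecting its head derives $w$, because $T\cup\{w\}\subseteq cl(T\cup head(R))$.

So only head-cuts with at most one selection matter. The unfounded sets are therefore determined by $cl(T)$ and the values $cl(T\cup\{a\})$ for $a\in V$. The proof of Theorem 4.1 uses correctness only on the ontologies $\mathcal O_{\mathcal S}$, so it applies to the resulting solver. ∎

A count of calls cannot give a lower bound above $2^n$. For running time we use ∀∃-SETH, as stated by Abboud et al. [1]. It asserts that there are no $\alpha\in(0,1)$ and $\varepsilon>0$ with the following property: for every $k\ge3$, sentences $\forall\vec x\,\exists\vec y\,\phi$ can be decided in time $O(2^{(1-\varepsilon)\nu})$, where $\phi$ is a $k$-CNF formula in $\nu$ variables of which $\lceil\alpha\nu\rceil$ are universal. Our reduction is deterministic, so it applies to both the deterministic and the randomized form of the hypothesis.

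**Proposition 4.1.** *Suppose that for some $\varepsilon>0$ and every $t$, model existence for separated $t$-programs with the empty ontology is decidable in time $O^*(3^{(1-\varepsilon)n})$. Then ∀∃-SETH fails.*

*Proof.* We may assume $\varepsilon<1$. Let $\alpha=1-2/(3\log3)$, and let $q$ be a large constant. Distribute the variables of $\forall\vec x\,\exists\vec y\,\phi$ over as few groups as possible, with at most $\log\binom{3q}{q}$ universal and at most $\log\binom{2q}{q}$ existential variables in each. As $q$ grows, these capacities are asymptotic to $\alpha\cdot3q\log3$ and $(1-\alpha)\cdot3q\log3$. Give group $i$ a block $B_i$ of $3q$ atoms, and add two atoms $w$ and $f$. For $q$ large enough, depending only on $\varepsilon$,
$$n\le(1+\varepsilon)\nu/\log3+O(1).$$

Fix a surjection from the $q$-subsets $Z$ of $B_i$ onto the assignments to the universal variables of group $i$. For each $Z$, fix a surjection from the $q$-subsets $Y$ of $B_i\setminus Z$ onto the assignments to its existential variables. The program has the following rules.

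- (a) $w\leftarrow\mathbf{not}\,w$.
- (b) $x\leftarrow w,\mathbf{not}\,Z$ for each $q$-subset $Z$ of a block $B_i$ and each $x\in B_i\setminus Z$.
- (c) $f\leftarrow X,\mathbf{not}\,f$ for each $(2q+1)$-subset $X$ of a block.
- (d) $X\leftarrow$ for each $(2q+1)$-subset $X$ of a block.
- (e) $w\leftarrow\bigcup_{i\in I}Y_i,\ \mathbf{not}\bigcup_{i\in I}Z_i$, whenever $I$ is the set of groups that occur in a clause of $\phi$ and the pairs $(Z_i,Y_i)$ encode an assignment falsifying that clause.

This is a separated $(2qk+1)$-program, and it can be built in polynomial time.

Let $T$ be a model. It contains $w$ by (a). It omits $f$, since otherwise $T\setminus\{f\}$ would satisfy the reduct. By (b) and (c), each set $Z_i=B_i\setminus T$ has exactly $q$ elements. Conversely, every $T$ of this form satisfies the program and encodes an assignment to $\vec x$, and all assignments arise in this way.

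For such a $T$, the rules (b) show that $T$ is its only subset that contains $w$ and satisfies the reduct. Suppose that $H\subseteq T\setminus\{w\}$ satisfies the reduct. By (d), it includes a $q$-subset $Y_i$ of each block. By (e), these sets encode a $\vec y$ that satisfies $\phi(\vec x,\vec y)$. Conversely, if sets $Y_i$ encode such a $\vec y$, their union satisfies the reduct. So a model exists iff the sentence is false.

The assumed algorithm thus decides the sentence in time $O^*(2^{(1-\varepsilon^2)\nu})$ for every $k$. ∎

## 5 A Call-Optimal Solver

So far we have taken the worst case over all programs in a class. We now consider one program at a time. Let $\mu(\mathcal P)$ be the largest number of models of $(\mathcal O,\mathcal P)$ over all ontologies $\mathcal O$.

**Proposition 5.1.** *For every program $\mathcal P$, every black-box solver that decides model existence makes at least $\mu(\mathcal P)/3$ calls on some ontology.*

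*Proof.* Let $\mathcal A$ be the set of models for an ontology that attains $\mu(\mathcal P)$. By (1), no member of $\mathcal A$ includes another. Let $\mathcal C$ consist of all intersections of two or more distinct members of $\mathcal A$. Each such intersection is a closed proper subset of a model, so by (1) it violates $\mathcal P$. The ontology with closed sets $\mathcal C$ therefore gives no model. For $T\in\mathcal A$, the ontology with closed sets $\mathcal C\cup\{T\}$ gives the model $T$.

A call on $Q$ distinguishes these two ontologies only if $T$ is the unique member of $\mathcal A$ that includes $Q$. For each $T$, the run on $\mathcal C$ must make such a call with probability at least $1/3$. Its expected number of calls is thus at least $|\mathcal A|/3$. ∎

**Example 3.** We use a standard construction of programs with many models (see [13]). Let $n$ be a multiple of $2t-1$, and divide $V$ into blocks of that size. Take either the facts $X\leftarrow$ for all $t$-subsets $X$ of a block, or the normal rules $x\leftarrow\mathbf{not}\,(X\setminus\{x\})$ for all such $X$ and all $x\in X$. With the empty ontology, every set with exactly $t$ atoms in each block is a model. Hence
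$$\mu(\mathcal P)\ge2^{(1-\log(2t)/(2t-1))n}.$$
The savings in the exponents of Propositions 3.1 and 3.2 are therefore optimal for black-box solvers up to factors $O(\log t)$ and $O(\log^2t)$ respectively.

For negation-free programs, Proposition 5.1 is matched by a lazy solver. Let $\mathcal Q$ be the family of sets called so far. A set $S$ *respects* $\mathcal Q$ if $cl(Q)\ne\bot$ and $cl(Q)\subseteq S$ for every $Q\in\mathcal Q$ with $Q\subseteq S$. Every closed set respects $\mathcal Q$, and so does the intersection of any two sets that respect it. Let $Min(\mathcal Q)$ consist of the minimal sets among those that satisfy $\mathcal P$ and respect $\mathcal Q$. Computing it may take exponential time, but it needs no new calls.

**Algorithm 1.** $lazy(\mathcal P)$

1. $\mathcal Q\leftarrow\emptyset$.
2. While there is a set $S\in Min(\mathcal Q)\setminus\mathcal Q$, call $cl(S)$ and add $S$ to $\mathcal Q$.
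3. Return $Min(\mathcal Q)$.

**Proposition 5.2.** *For every negation-free program $\mathcal P$ and every ontology, Algorithm 1 returns exactly the models and makes at most $(n+1)\mu(\mathcal P)$ calls.*

*Proof.* At termination each member of $Min(\mathcal Q)$ belongs to $\mathcal Q$ and respects $\mathcal Q$, so it is closed. Every closed set satisfying $\mathcal P$ includes a member of $Min(\mathcal Q)$. The output therefore consists of the minimal closed sets satisfying $\mathcal P$, which are the models.

Let $\mathcal A$ be the family of called sets of one fixed size. Let $H$ be the intersection of two or more distinct members of $\mathcal A$, and let $S$ be the one among them that was called first. All of them respect the family $\mathcal Q$ as it stood when $S$ was chosen, and hence so does $H$. Since $H\subsetneq S$, the minimality of $S$ gives $H\not\models\mathcal P$.

Consider the ontology whose closed sets are the members of $\mathcal A$ and their intersections. By the previous paragraph, every member of $\mathcal A$ is a model for it. So $|\mathcal A|\le\mu(\mathcal P)$, and there are $n+1$ possible sizes. ∎

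## 6 Related Work

The solvers of Ji et al. [8], Killen and You [9] and Kinahan et al. [10] come with correctness results. We know of no earlier worst-case bound exponentially below $2^n$ that holds for arbitrary ontologies. Our upper bounds confirm the suggestion in [9] that monotonicity can be exploited. Theorem 4.1 and Corollary 4.2 limit all of these designs whenever they learn about the ontology only through entailment tests. The same limit applies to encodings that treat the ontology as an external source [3]. It does not apply to solvers that read the axioms.

The closest work on exponential-time bounds is that of Lonc and Truszczyński [13], who study $t$-programs without an ontology. Among other results, they obtain time $O^*(1.6702^n)$ for normal 3-programs, and $O^*(2.2783^n)$ for disjunctive 3-programs and for minimal models of 3-CNF formulas. Beating $2^n$ for normal programs without an ontology is thus known. The point of Proposition 3.1 is that no ontology can destroy the saving. Lemmas 3.1 and 3.3 also list the minimal models of a $t$-CNF formula in time $O((2-\varepsilon_t)^n)$ for every $t$, a bound we have not seen elsewhere. Unlike the branching algorithms of [13], this method uses exponential space.

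Several of our tools have known origins. The interval partition is due to Impagliazzo et al. [7]. The representation method comes from Howgrave-Graham and Joux [6] and was applied to set problems by Nederlof [15]. Writing a message around cells whose values are stuck is the problem of Kuznetsov and Tsybakov [11]. Lemma 4.1 adds the demands that reading uses monotone conditions of width two and that the written set supports its own complement. The random selection in Theorem 4.1 is the usual argument for unique coverage [2], and the final count is the standard one for a conjunction of disjunctions. The atom $w$ follows the saturation technique of Eiter and Gottlob [4]. Algorithm 1 is close to Ganter's attribute exploration with background knowledge [5], and our contribution there is the analysis in terms of $\mu(\mathcal P)$.

## 7 Conclusion

For rules of bounded length, guessing can always be made exponentially cheaper than $2^n$, and the obstacle lies in verification. A black-box solver can keep an exponential saving in calls when no rule mixes disjunction with negation. With mixed rules of a sufficiently large constant length, it cannot improve on guess-and-verify by more than a polynomial factor in the worst case, even with exact unfounded sets.

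We have not tried to minimize the length 2069, and the least length at which $2^{n-o(n)}$ calls become necessary is open. It also remains open whether a bound like Theorem 4.1 holds for polynomial-size ontologies and time-bounded solvers under a standard assumption, and whether Proposition 3.2 can be achieved in polynomial space.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay. Scheduling lower bounds via AND Subset Sum. arXiv:2003.07113, 2020.

[2] E. D. Demaine, U. Feige, M. Hajiaghayi and M. R. Salavatipour. Combination can be hard: Approximability of the unique coverage problem. *SIAM Journal on Computing* 38(4), 2008.

[3] T. Eiter, M. Fink, T. Krennwallner and C. Redl. Conflict-driven ASP solving with external sources. *Theory and Practice of Logic Programming* 12(4–5), 2012.

[4] T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 1995.

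[5] B. Ganter. Attribute exploration with background knowledge. *Theoretical Computer Science* 217(2), 1999.

[6] N. Howgrave-Graham and A. Joux. New generic algorithms for hard knapsacks. *EUROCRYPT*, 2010.

[7] R. Impagliazzo, W. Matthews and R. Paturi. A satisfiability algorithm for AC⁰. *SODA*, 2012. arXiv:1107.3127.

[8] J. Ji, F. Liu and J.-H. You. Well-founded operators for normal hybrid MKNF knowledge bases. *Theory and Practice of Logic Programming* 17(5–6), 2017.

[9] S. Killen and J.-H. You. Unfounded sets for disjunctive hybrid MKNF knowledge bases. arXiv:2102.13162, 2021.

[10] R. Kinahan, S. Killen, K. Wan and J.-H. You. On the foundations of conflict-driven solving for hybrid MKNF knowledge bases. arXiv:2408.09626, 2024.

[11] A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. *Problemy Peredachi Informatsii* 10(2), 1974.

[12] V. Lifschitz. Nonmonotonic databases and epistemic queries. *IJCAI*, 1991.

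[13] Z. Lonc and M. Truszczyński. Computing minimal models, stable models and answer sets. *Theory and Practice of Logic Programming* 6(4), 2006. arXiv:cs/0506104.

[14] B. Motik and R. Rosati. Reconciling description logics and rules. *Journal of the ACM* 57(5), 2010.

[15] J. Nederlof. Finding large set covers faster via the representation method. *ESA*, 2016.
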